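\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ri}{{\mathrm i}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SF}{\mathrm{SF}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{Worst-Case Convergence of Structure Preserving Subspace Frameworks for Stability Radii of Dissipative Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Aliyev, Mehrmann and Mengi approximate the stability radii of a dissipative Hamiltonian system $\dot x=(J-R)Qx$, under unstructured or Hermitian perturbations of $R$, by greedy structure preserving interpolation, and they assert a superlinear rate. We determine the worst case of their frameworks in exact arithmetic, uniformly in the order of the system. We consider complex systems with bounded data and resolvent, whose transfer functions are close to a fixed one with a unique, smooth and nondegenerate optimum.
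If $R$ may be singular, there is no rate at all. Every sequence of distinct numbers in $[-1,1]$ occurs exactly as the sequence of errors of the computed frequencies (an infinite sequence, for a system on $\ell^2$). Meanwhile the computed radius stays wrong by a fixed factor, which can be arbitrarily large.
If $Q^{1/2}RQ^{1/2}\ge\rho I$, and a repeated frequency has its multiplicity raised, then accuracy $\tau$ is reached from any start in $O(\log(1/\rho))+\log_{1+\sqrt2}\log(1/\tau)$ iterations. Examples show that both terms are needed. Up to an additive constant, the second term is needed by every deterministic method that uses, per iteration, one shift, two solves and boundedly many products, on blocks of bounded width.
\\[8pt]
\textbf{Key words.} Dissipative Hamiltonian System, Stability Radius, Subspace Framework, Prescribed Convergence, Order of Convergence, Lower Bound.
\\[4pt]
\textbf{AMS subject classifications.} 65F15, 93D09, 93A15, 65Y20
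\end{abstract}

\section{Introduction}

A linear system
\begin{equation}\label{DH}
\dot x=(J-R)Qx
\end{equation}
is called \emph{dissipative Hamiltonian (DH)} if $J=-J^H$, $R=R^H\ge0$ and $Q=Q^H>0$. Its stability radii measure the smallest perturbation that puts an eigenvalue on the imaginary axis. Mehl, Mehrmann and Sharma \cite{MMS} expressed them as optimization problems over a frequency $\omega$.

For large systems, Aliyev, Mehrmann and Mengi \cite{AMM} project \eqref{DH} onto a small subspace and find the optimal frequency of the projected system. They then enlarge the subspace so as to achieve Hermite interpolation at that frequency, and repeat. Their projection, which comes from \cite{GPBS}, retains the DH form, so every reduced system is Lyapunov stable. From the interpolation property they infer superlinear convergence. Lyapunov stability, however, leaves no margin.

\begin{example}\label{ex:osc}
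For $\lambda\in\R$, the DH matrix
\begin{equation}\label{osc}
O(\lambda)=\begin{bmatrix}\ri\lambda&-1\\ 1&\ri\lambda-2\end{bmatrix}
\end{equation}
is the sum of $(\ri\lambda-1)I$ and a nilpotent matrix of norm $2$. Hence its resolvent has norm at most $3$ on the closed right half-plane. Its projection onto the first coordinate is also DH, but has the undamped eigenvalue $\ri\lambda$. This is possible because $R$ is singular, as it is in the disk brake model and the random test problems of \cite{AMM}.
\end{example}

We show that the subspaces of \cite{AMM} can cut such an oscillator in half at every iteration, and we determine how much dissipation prevents this. The results concern Algorithms 1 and 4 of \cite{AMM}, which treat unstructured and Hermitian perturbations of $R$. We allow $q\ge2$ solves per frequency, the choice in \cite{AMM} being $q=2$, and we put
\[
p:=\tfrac12\bigl(q+\sqrt{q^2+4}\bigr),\qquad\text{so that } p=1+\sqrt2 \text{ for } q=2 .
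\]
Arithmetic is exact and the data are complex. All systems have uniformly bounded data and resolvent, and their transfer functions are close to a fixed one with a unique, smooth and nondegenerate optimum.

\begin{enumerate}
\item If $R$ may be singular, any distinct numbers in $[-1,1]$ can be prescribed as the errors of the frequencies. The computed radius can stay wrong by an arbitrarily large factor until the subspace has codimension two, and forever if the state space is $\ell^2$ (Theorem~\ref{thm:any}).
\item If $Q^{1/2}RQ^{1/2}\ge\rho I$, and repeated frequencies have their multiplicity raised, then convergence of order $p$ sets in after $O(\log(1/\rho))$ iterations (Theorem~\ref{thm:upper}). A delay of this order does occur (Theorem~\ref{thm:delay}).
\item No deterministic method has worst-case order above $p$ if it uses one shift, $q$ solves and boundedly many products per iteration, on blocks of bounded width (Theorem~\ref{thm:oracle}). The method need not use projection or preserve any structure.
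\end{enumerate}

The existing rate theorems for such frameworks make assumptions about the reduced systems. The superlinear estimate of \cite{ABMSV} assumes uniform bounds on derivatives of the reduced transfer functions. The superlinear estimate of \cite{ABMV}, and the quadratic estimate of \cite{Ali} for the real stability radius with $q=3$, assume that the reduced resolvents are uniformly bounded at the optimal frequency. Our first result shows that the DH structure does not make such assumptions superfluous. The second replaces them by a condition on the data.

The order $1+\sqrt2$ was proved by Kressner, Lu and Vandereycken \cite{KLV} for a subspace method in Hermitian eigenvalue optimization, and the underlying recurrence is familiar from interpolatory line searches \cite{Tam}. The main contributions here are therefore the examples and the lower bounds. Prescribing the behavior of a Krylov method is an idea from \cite{GPS,DTM}; see \cite{Emb} for its use in model reduction. Those works concern polynomial Krylov spaces, and their general constructions keep neither dissipativity nor a uniform resolvent bound. We need both, and our shifts are chosen by the algorithm. The third result is in the spirit of the maximal order theorem of Brent, Winograd and Wolfe \cite{BWW} for scalar root-finding. Its proof uses a resisting oracle in the manner of \cite{NY}. For recent lower bounds in a model with products only, see \cite{DEM}.

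Section~\ref{sec:def} fixes the frameworks and the class of systems. Section~\ref{sec:upper} proves the upper bound. The systems with prescribed iterates are built in Section~\ref{sec:any}, and general methods are treated in Section~\ref{sec:oracle}.

\section{Stability Radii and Subspace Frameworks}\label{sec:def}

Let $B$ and $C$ be the matrices that restrict the perturbation $R\mapsto R+B\Delta C$. The substitution $x\mapsto Q^{1/2}x$ replaces $J$, $R$, $B$, $C$ by $Q^{1/2}JQ^{1/2}$, $Q^{1/2}RQ^{1/2}$, $Q^{1/2}B$, $CQ^{1/2}$. It preserves the radii and turns the oblique projection of \cite{AMM} into an orthogonal one. We therefore take $Q=I$ and write
\[
A:=J-R,\qquad G(s):=C(sI-A)^{-1}B .
\]
In $\C^n$ a subspace can grow only finitely often, so we look for rates that are uniform in $n$. We also admit $n=\infty$, meaning bounded operators on $\ell^2$ with finitely many inputs and outputs. The spectral norm is $\|\cdot\|$, and $\Lambda(\cdot)$ is the spectrum.

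\begin{definition}
In the \emph{unstructured case} every $\Delta$ is admissible. In the \emph{Hermitian case} we have $C=B^H$, and only $\Delta=\Delta^H$ is admissible. In either case,
\[
\eta(\omega):=\inf\{\|\Delta\| : \Delta \text{ admissible},\ \ri\omega\in\Lambda(A-B\Delta C)\},\qquad r:=\inf_{\omega\in\R}\eta(\omega).
\]
\end{definition}

Thus $r$ is $r(R;B,C)$ or $r^{\rm Herm}(R;B)$ in the notation of \cite{AMM}. Every result below holds in each of the two cases.

For $x\ne0$, a Hermitian $\Delta$ with $\Delta x=y$ exists exactly when $x^Hy\in\R$, and its least possible norm is then $\|y\|/\|x\|$ \cite{MMT}. If $\ri\omega\notin\Lambda(A)$, then $\ri\omega\in\Lambda(A-B\Delta C)$ exactly when $I+\Delta G(\ri\omega)$ is singular. Hence
\[
f(\omega):=1/\eta(\omega)=\mu(G(\ri\omega)),
\]
where $\mu(M):=\|M\|$ in the unstructured case, and
\[
\mu(M):=\sup\{\|Mu\| : \|u\|=1,\ u^HMu\in\R\},\qquad \sup\emptyset:=0,
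\]
in the Hermitian case. By compactness of the unit sphere, $\mu$ is upper semicontinuous.

\begin{definition}[The framework $\SF_q$]
Let $q\ge2$ and $\omega_1\in\R$. For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item With $\sigma_j:=\ri\omega_{\lceil j/q\rceil}$, let the columns of $V_k$ be an orthonormal basis of $\mathcal K_{qk}$, where
\begin{equation}\label{kry}
\mathcal K_d:=\sum_{l=1}^{d}\Ran\Bigl(\prod_{j=1}^{l}(\sigma_jI-A)^{-1}B\Bigr).
\end{equation}
\item Define $G_k,\eta_k,f_k,r_k$ as above from $A_k:=V_k^HAV_k$, $V_k^HB$ and $CV_k$.
\item Let $\omega_{k+1}$ be a global minimizer of $\eta_k$. Ties are broken by a fixed rule that depends only on $\eta_k$.
\end{enumerate}
\end{definition}

By partial fractions, $\mathcal K_d$ is the sum of the ranges of $(\sigma I-A)^{-l}B$, where $l$ runs up to the multiplicity of $\sigma$ among $\sigma_1,\dots,\sigma_d$. As long as its iterates are distinct, $\SF_2$ is therefore Algorithm 1 or 4 of \cite{AMM} without stopping tests. At a repeated frequency those algorithms halt, whereas $\SF_2$ raises the multiplicity.

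\begin{definition}
The transfer function $G_\circ$ of an exponentially stable DH system is \emph{regular} if $f_\circ(\omega):=\mu(G_\circ(\ri\omega))$ has a unique global maximizer $\omega_\circ$, the function $\mu$ is real analytic near $G_\circ(\ri\omega_\circ)$, and $f_\circ''(\omega_\circ)<0$.
\end{definition}

Regularity survives small perturbations. Let $\|\cdot\|_{C^2}$ be the sum of the suprema over $\ri\R$ of the norms of a function and its first two derivatives.

\begin{lemma}\label{lem:reg}
Let $G_\circ$ be regular. For every sufficiently small $h\in(0,1]$ there are $\delta_0,c_0>0$ such that $\|G-G_\circ\|_{C^2}\le\delta_0$ implies the following, with $U:=[\omega_\circ-h,\omega_\circ+h]$.
\begin{enumerate}
\item[(i)] $G(\ri U)$ lies in a fixed closed ball on which $\mu$ is analytic and positive, and $f''\le-c_0$ on $U$.
\item[(ii)] $f$ has a unique global maximizer $\omega_*$, and $|\omega_*-\omega_\circ|<h/2$.
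\end{enumerate}
\end{lemma}

\begin{proof}
Choose such a ball around $G_\circ(\ri\omega_\circ)$. For small $h$, the set $G_\circ(\ri U)$ lies in its interior and $f_\circ''<0$ on $U$. The chain rule gives (i) for small $\delta_0$. On the compact set $\{0\}\cup\{G_\circ(\ri\omega):|\omega-\omega_\circ|\ge h/2\}$ we have $\mu<f_\circ(\omega_\circ)$. By upper semicontinuity, $\mu$ is bounded by a constant less than $f_\circ(\omega_\circ)$ on a neighborhood of this set. Together with (i), this gives (ii).
\end{proof}

Now fix a regular $G_\circ$ and numbers $L\ge1$ and $\delta>0$. For $0\le\rho\le1$, let $\cS(\rho)$ consist of the DH systems of any order $n\le\infty$ with
\[
\begin{gathered}
\|A\|,\|B\|,\|C\|\le L,\qquad \sup_{\Re s\ge0}\|(sI-A)^{-1}\|\le L,\\
\|G-G_\circ\|_{\mathcal H_\infty}\le\delta,\qquad R\ge\rho I .
\end{gathered}
\]
In this class the third derivatives of $G-G_\circ$ are uniformly bounded on $\ri\R$. By the Landau--Kolmogorov inequality we may, and always do, take $\delta$ so small that $\|G-G_\circ\|_{C^2}\le\delta_0/2$ throughout $\cS(0)$. Unless stated otherwise, constants, including those implied by $\lesssim$, depend only on $q,G_\circ,L,\delta$.

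\section{Convergence under Strict Dissipation}\label{sec:upper}

We begin with the upper bound against which the examples will be measured. Its first step is the Blaschke product estimate that is standard for rational Krylov spaces; compare \cite{BR}.

\begin{theorem}\label{thm:upper}
For $0<\rho\le1$ there is an integer $k_0\lesssim\log(2/\rho)$ such that, for every system in $\cS(\rho)$ and every $\omega_1\in\R$, the framework $\SF_q$ satisfies
\[
|\omega_{k+1}-\omega_*|+|r_k-r|\le\exp(-p^{\,k-k_0})\qquad\text{for all } k\ge k_0 .
\]
\end{theorem}

\begin{proof}
By Neumann series, $\|(sI-A)^{-1}\|\le2L$ outside the set $\{\Re s\le-1/(2L),\ |s|\le2L\}$. Enclose this set in a closed disc contained in the open left half-plane, and let $\mathcal D$ be the complement of that disc in the Riemann sphere. Let $\phi_j$ be a M\"obius map of $\mathcal D$ onto the unit disc with $\phi_j(\ri\omega_j)=0$. Since $\ri\R\cup\{\infty\}$ is compact in $\mathcal D$, there is $\vartheta<1$, depending only on $L$, with $|\phi_j|\le\vartheta^2$ on $\ri\R$.

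The function $F(s):=(I-V_kV_k^H)(sI-A)^{-1}B$ vanishes at $\sigma_1,\dots,\sigma_{qk}$, counted with multiplicity. By the maximum principle,
\[
F=\phi_1^q\cdots\phi_k^q\,Y,\qquad \|Y\|\le2L^2\ \text{ on }\mathcal D .
\]
Cauchy's estimate bounds the first two derivatives of $Y$ and of each $\phi_j$ on $\ri\R$ by a constant. From $V_k^HB=(sI-A_k)V_k^H(sI-A)^{-1}B-V_k^HAF(s)$ we get
\[
E(s):=G(s)-G_k(s)=C\bigl(I+V_k(sI-A_k)^{-1}V_k^HA\bigr)F(s).
\]
Since $R\ge\rho I$, we have $\|(sI-A_k)^{-1}\|\le1/\rho$ on $\ri\R$. Put $t_j:=|\phi_j(\ri\omega_*)|/\vartheta\le\vartheta$. Let $P_k$ be the largest product obtained by deleting one of the $qk$ factors of $t_1^q\cdots t_k^q$. The product rule gives
\begin{align}
\|E\|_{C^2}&\lesssim\rho^{-3}k^2\vartheta^{2qk},\label{e1}\\
e:=\|E(\ri\omega_*)\|+\|E'(\ri\omega_*)\|&\lesssim\rho^{-2}k\,\vartheta^{qk}P_k .\label{e2}
\end{align}

Let $k\ge k_1$, where $k_1$ is a sufficiently large multiple of $\log(2/\rho)$, rounded up. By \eqref{e1}, Lemma~\ref{lem:reg} applies to $G_k$ as well as to $G$. As $f'(\omega_*)=0$, we have $|f_k(\omega_*)-f(\omega_*)|+|f_k'(\omega_*)|\lesssim e$. The strong concavity of $f_k$ on $U$ yields
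\[
c_0|\omega_{k+1}-\omega_*|\le|f_k'(\omega_*)|,\qquad 0\le f_k(\omega_{k+1})-f_k(\omega_*)\le2h|f_k'(\omega_*)| .
\]
Moreover $t_{k+1}\lesssim|\omega_{k+1}-\omega_*|$, and $f$ and $f_k$ are bounded away from zero on $U$. For $k\ge k_1$, the factor in front of $P_k$ in \eqref{e2} absorbs all these constants. Therefore
\begin{equation}\label{e3}
t_{k+1}+|\omega_{k+1}-\omega_*|+|r_k-r|\le P_k\qquad(k\ge k_1).
\end{equation}

Define $\nu_j:=1$ for $j\le k_1$, and $\nu_{k+1}:=q(\nu_1+\dots+\nu_k)-\nu_k$ for $k\ge k_1$. This sequence is nondecreasing. Induction with \eqref{e3} thus gives $t_j\le\vartheta^{\nu_j}$ for all $j$, and $P_k\le\vartheta^{\nu_{k+1}}$ for $k\ge k_1$. For such $k$ we have $\nu_{k+2}=q\nu_{k+1}+\nu_k$. Since $p^2=qp+1$, it follows that $\nu_{k+1}\ge p^{k-k_1}$. Take $k_0$ to be $k_1$ plus a suitable constant.
\end{proof}

\section{Systems with Prescribed Iterates}\label{sec:any}

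\subsection{Systems with Two Ports}

The following device handles both radii at once. Fix $a\in(0,1/10]$ and let
\[
Z:=a\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad\text{so that}\quad Z+Z^H\ge0,\quad\|Z\|=(1+\sqrt2)a<\tfrac14 .
\]
To an operator $T$ with $T+T^H\le0$ and a vector $b$ we attach the DH system
\begin{equation}\label{two}
A=T\otimes I_2-bb^H\otimes Z,\qquad B=C^H=b\otimes I_2 .
\end{equation}
Its transfer function is $G=g(I+gZ)^{-1}$, where $g(s):=b^H(sI-T)^{-1}b$. Note that $\Re g(s)\ge0$ for $\Re s\ge0$.

Let $\Psi(w)$ be the least norm of an admissible $\Delta$ for which $wI+Z+\Delta$ is singular, and put $\Psi(\infty):=\infty$. The perturbation by $\Delta$ merely replaces $Z$ by $Z+\Delta$ in \eqref{two}. Hence
\begin{equation}\label{etaPsi}
\eta(\omega)=\Psi\bigl(1/g(\ri\omega)\bigr)\qquad\text{if }\ri\omega\notin\Lambda(T).
\end{equation}

\begin{lemma}\label{lem:two}
Write $w+a=w_1+\ri w_2$ with $w_1,w_2$ real. In the unstructured and the Hermitian case, respectively,
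\[
\Psi(w)=\sqrt{w_1^2+w_2^2+a^2}-a,\qquad\Psi(w)=\sqrt{w_1^2+a^2}-\sqrt{a^2-w_2^2},
\]
where the second value is $\infty$ for $|w_2|>a$. In both cases the following hold.
\begin{enumerate}
\item[(i)] The unique minimizer of $\Psi$ on $\Re w\ge0$ is $0$, and $\Psi(0)=(\sqrt2-1)a$. Moreover $\Psi(w)\le3a$ for $|w|\le a$.
\item[(ii)] $G_\circ(s):=((s+1)I+Z)^{-1}$ is regular, with $\omega_\circ=0$ and radius $\Psi(1)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W:=wI+Z$. Then $\Psi(w)$ is the minimum of $\|Wx\|$ over unit vectors $x$, subject to $\Im(x^HWx)=0$ in the Hermitian case. Put $X_1+\ri X_2:=2\bar x_1x_2$ and $X_3:=|x_1|^2-|x_2|^2$. Then $X$ ranges over the unit sphere of $\R^3$, and
\[
\begin{aligned}
\|Wx\|^2&=w_1^2+w_2^2+2a^2+2a(w_1X_1+w_2X_2-aX_3),\\
\Im(x^HWx)&=w_2+aX_2 .
\end{aligned}
\]
Minimizing over the sphere, or over its section $X_2=-w_2/a$, gives the two formulas. They imply (i). They also show that $\Psi(1+\ri\omega)$ has a unique and nondegenerate minimum at $\omega=0$, with $\Psi(1)>1$.

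For any $2\times2$ matrix $W$, the objective and the constraint are affine in $X$. At $W=I+Z$ the constraint plane passes through the origin, and the gradient of the objective has a nonzero component along this plane. Both minima are therefore analytic in $W$ near $I+Z$. They equal $\mu(W^{-1})^{-2}$, which proves (ii).
\end{proof}

\emph{From now on, $\cS(\rho)$ is formed with this $G_\circ$, with $L=12$, and with an arbitrarily small fixed $\delta$.}

\begin{remark}
The smoothness conditions that \cite{AMM} imposes in the Hermitian case hold for \eqref{two} wherever $w=1/g(\ri\omega)$ has $|w_2|<a$, and in particular at $\omega_*$ in the examples below. Indeed, the matrices $H_0,H_1$ of that paper are simultaneously unitarily similar to $W^HW$ and $\pm\ri(W-W^H)$. The latter is nonsingular and indefinite. In this basis the diagonal entries of $H_0+tH_1$ differ by $4a^2$, so its eigenvalues are simple for all real $t$.
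\end{remark}

\subsection{A Bordering Construction}

Let $K\in\mathbb N\cup\{\infty\}$. For the indices $1\le k\le K$, suppose that we are given shifts $s_k$ and targets $\lambda_k$ with
\begin{equation}\label{data}
\Re s_k\ge0,\qquad|s_k|\le9,\qquad\lambda_k\in[-2,2],\qquad\ri\lambda_k\notin\{s_1,\dots,s_k\}.
\end{equation}
Put $\sigma_j:=s_{\lceil j/q\rceil}$ and $\gamma_k:=\min\{1,|\ri\lambda_k-s_k|\}$, and let $\eps>0$ be small.

We define $T_d\in\C^{d\times d}$ and $b_d=(\beta_1,\dots,\beta_d)^T$ recursively. Start from $T_1=-1$ and $\beta_1=1$. Let $t_d$ be the last row of $T_d-\sigma_dI$, and set
\[
T_{d+1}:=\begin{bmatrix}T_d&v\\ \theta_dt_d&\alpha\end{bmatrix},\qquad\beta_{d+1}:=\theta_d\beta_d .
\]
For $(k-1)q<d\le kq$ the new quantities are chosen as follows.
\begin{enumerate}
\item[(A)] If $d\le kq-2$, take $\theta_d:=\eps$, $v:=-(\theta_dt_d)^H$ and $\alpha:=-1$.
\item[(B)] If $d=kq-1$, take $\theta_d:=\eps\gamma_k$ and
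\[
y^H:=\theta_dt_d(\ri\lambda_kI-T_d)^{-1},\quad v:=(\ri\lambda_kI-T_d)y,\quad\alpha=\alpha_k:=\ri\lambda_k-\theta_dt_dy .
\]
\item[(C)] If $d=kq$, take $\theta_d:=1/(\alpha_k-s_k)$, $v:=-(\theta_dt_d)^H$ and $\alpha:=\ri\lambda_k-2$.
\end{enumerate}
Step (A) is absent for $q=2$. Step (B) creates an undamped mode, and step (C) attaches its damper just outside the $k$th subspace. Observe that $T_{kq+1}$ and $b_{kq+1}$ depend only on the data with index at most $k$.

Let $(T,b)$ be the final pair, of order $Kq+1$. Let $T^\circ$ be the block diagonal matrix of the same order that has $O(\lambda_k)$ from \eqref{osc} in rows and columns $kq,kq+1$, and $-1$ elsewhere on the diagonal. We write $e_j$ for the standard unit vectors.

\begin{lemma}\label{lem:border}
There is an absolute constant $c$ such that, for all $\eps$ below an absolute threshold and all data \eqref{data}, the construction is well defined and has the following properties.
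\begin{enumerate}
\item[(i)] $|(T-T^\circ)_{ij}|\le c\eps(1+|i-j|)^{-2}$ and $0<|\beta_d|\le(2\eps)^{(d-1)/2}$.
\item[(ii)] $T+T^H\le0$. The only imaginary eigenvalue of $T_{kq}$ is $\ri\lambda_k$. Its left and right eigenspaces are both spanned by $x_k:=(y^T,1)^T$, with $y$ from (B), and $\|x_k\|^2\le2$.
\item[(iii)] $\displaystyle x_k^Hb_{kq}=\beta_{kq}\,\frac{\prod_{j<kq}(\ri\lambda_k-\sigma_j)}{\det(\ri\lambda_kI-T_{kq-1})}\ne0$.
\item[(iv)] For the system \eqref{two} and these $\sigma_j$, the spaces \eqref{kry} are $\mathcal K_d=\Span\{e_1,\dots,e_d\}\otimes\C^2$ for $d\le Kq$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in this proof are absolute.

\textbf{(i)} We use the norm $\|M\|_*:=\sup_{i,j}(1+|i-j|)^2|M_{ij}|$, as in \cite{Jaf}. Row and column sums show that $\|M\|\lesssim\|M\|_*$. Also $\|MM'\|_*\lesssim\|M\|_*\|M'\|_*$, because for each $l$ one of $|i-l|$ and $|l-j|$ is at least $|i-j|/2$. A row or column of length $d$ is measured as the $(d+1)$st row or column of an otherwise zero matrix.

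Assume inductively that $\|T_d-T_d^\circ\|_*\le\eps_0$, where $T_d^\circ$ is the leading $d\times d$ part of $T^\circ$ and $\eps_0$ is a small absolute constant. Then $\|t_d\|_*\lesssim1$.

In step (A), the new row and column of $T-T^\circ$ clearly have $\|\cdot\|_*\lesssim\eps$.

In step (B), $T_d^\circ$ consists of complete blocks. Example~\ref{ex:osc} and a Neumann series give
\begin{equation}\label{res}
\|(\ri\omega I-T_d)^{-1}\|_*\lesssim1\qquad(\omega\in\R,\ d=kq-1).
\end{equation}
Hence $\|\theta_dt_d\|_*$, $\|y\|_*$, $\|v\|_*$ and $|\alpha_k-\ri\lambda_k|$ are all $\lesssim\eps\gamma_k$. For small $\eps$ it follows that $|\alpha_k-s_k|\ge\gamma_k/2$.

In step (C), the number $\theta_d$ is therefore defined, and
\[
\theta_dt_d=\bigl(\theta_d\theta_{d-1}t_{d-1},\ 1\bigr),\qquad|\theta_d\theta_{d-1}|\le2\eps .
\]
The last entries $1$ and $-1$ of the new row and of $v$ are those of $O(\lambda_k)$.

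In each step, then, the new entries of $T-T^\circ$ have $\|\cdot\|_*\le c\eps$, with $c$ independent of $d$. Since the norm is a supremum, the induction closes as soon as $c\eps\le\eps_0$. The bound on $\beta_d$ follows from the bounds on $\theta_d$ and $\theta_d\theta_{d-1}$.

\textbf{(ii)} The choices of $v$ and $\alpha$ in (B) give $(T_{kq}-\ri\lambda_kI)x_k=0$. The choice of $y$ makes all entries of the row $x_k^H(T_{kq}-\ri\lambda_kI)$ vanish, except possibly the last. The last one vanishes too, since the row annihilates $x_k$. Consequently $(T_{kq}+T_{kq}^H)x_k=0$. As $x_k$ and the old coordinate space span $\C^{kq}$, step (B) preserves dissipativity. Steps (A) and (C) append only a negative diagonal entry to the Hermitian part.

By \eqref{res}, an eigenvector of $T_{kq}$ for an eigenvalue $\ri\omega$ is a multiple of
\[
\begin{bmatrix}(\ri\omega I-T_{kq-1})^{-1}v\\1\end{bmatrix},
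\]
whose upper block has norm $\lesssim\eps$. No two such vectors are orthogonal. However, an eigenvector of a dissipative matrix for an imaginary eigenvalue is also a left eigenvector, so eigenvectors for distinct imaginary eigenvalues are orthogonal. This proves (ii).

\textbf{(iii)} Put $\ell_j:=(T_{jj}-\sigma_j)/\beta_j$. By induction, $t_d=\beta_d(\ell_1,\dots,\ell_d)$. Hence $T_{ij}=\beta_i\ell_j$ for $i>j$, and
\begin{equation}\label{tri}
(T-\sigma_jI)e_j-\ell_jb\in\Span\{e_1,\dots,e_{j-1}\}.
\end{equation}
This is the known shape of a matrix in a rational Krylov basis; compare \cite{Fas}. Let $d=kq-1$ and $\ell=(\ell_1,\dots,\ell_d)$. Then
\[
x_k^Hb_{kq}=\beta_{kq}\bigl(1+\ell(\ri\lambda_kI-T_d)^{-1}b_d\bigr)
=\beta_{kq}\frac{\det(\ri\lambda_kI-T_d+b_d\ell)}{\det(\ri\lambda_kI-T_d)} .
\]
By \eqref{tri}, $T_d-b_d\ell$ is upper triangular with diagonal $\sigma_1,\dots,\sigma_d$.

\textbf{(iv)} Suppose that the claim holds for $d-1$, with $\mathcal K_0=\{0\}$. By \eqref{tri} and \eqref{two}, every $\zeta\in\C^2$ satisfies
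\[
e_d\otimes\zeta\in(\sigma_dI-A)^{-1}(\Ran B+\mathcal K_{d-1})\subseteq\mathcal K_d .
\]
The inverse exists by \eqref{bounds} below, which uses only (i). Since $\dim\mathcal K_d\le2d$, the claim holds for $d$.
\end{proof}

By part (i), $\|T-T^\circ\|$ and $\|b-e_1\|$ tend to zero with $\eps$, uniformly in the data. For small $\eps$ we thus have $\|A-T^\circ\otimes I_2\|\le1/4$. With Example~\ref{ex:osc} this gives
\begin{equation}\label{bounds}
\|T\|,\|A\|\le6,\qquad\|B\|^2\le2,\qquad\sup_{\Re s\ge0}\|(sI-A)^{-1}\|\le12 .
\end{equation}
Likewise $g\to1/(s+1)$ and $G\to G_\circ$ in $\mathcal H_\infty$, uniformly in the data. For small $\eps$, all these systems therefore belong to $\cS(0)$ and have $r>1$.

\subsection{Singular Dissipation}

We can now prove the main result.

\begin{theorem}\label{thm:any}
Let $K\in\mathbb N\cup\{\infty\}$, and let $\xi_k$, $1\le k\le K+1$, be any distinct numbers in $[-1,1]$. There is a system in $\cS(0)$ of order $2qK+2$, with two ports and $r>1$, on which $\SF_q$ started at $\omega_1=\omega_*+\xi_1$ behaves as follows. For every $k\le K$, the reduced system has order $2qk$ and is asymptotically stable, $\eta_k$ has a unique global minimizer, and
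\[
\omega_{k+1}=\omega_*+\xi_{k+1},\qquad r_k=(\sqrt2-1)a .
\]
\end{theorem}

\begin{proof}
For a parameter $m\in U=[-h,h]$, apply the construction with
\[
s_k:=\ri(m+\xi_k),\qquad\lambda_k:=m+\xi_{k+1}.
\]
Suppose that the first $k$ iterates are $m+\xi_1,\dots,m+\xi_k$. By Lemma~\ref{lem:border}(iv), the reduced system is \eqref{two} for the pair $(T_{kq},b_{kq})$. If $\omega\ne\lambda_k$, then $\ri\omega\notin\Lambda(T_{kq})$. So \eqref{etaPsi} and Lemma~\ref{lem:two}(i) give $\eta_k(\omega)>\Psi(0)$.

We claim that $\ri\lambda_k$ is an eigenvalue of the perturbed reduced matrix exactly when $Z+\Delta$ is singular. If $(Z+\Delta)\zeta=0$ with $\zeta\neq0$, then $x_k\otimes\zeta$ is an eigenvector. Conversely, an eigenvector $u$ satisfies
\[
\bigl((\ri\lambda_kI-T_{kq})\otimes I_2\bigr)u+b_{kq}\otimes(Z+\Delta)\zeta=0,\qquad\zeta:=(b_{kq}^H\otimes I_2)u .
\]
Multiply by $x_k^H\otimes I_2$ and use $x_k^Hb_{kq}\ne0$ to obtain $(Z+\Delta)\zeta=0$. The same equation then forces $u=x_k\otimes\zeta'$ with $\zeta'\ne0$. Hence $\zeta=(b_{kq}^Hx_k)\zeta'\ne0$, which proves the claim.

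Thus $\eta_k(\lambda_k)=\Psi(0)$. It follows that $\omega_{k+1}=m+\xi_{k+1}$ and $r_k=(\sqrt2-1)a$. Since $r_k>0$, the reduced DH system is asymptotically stable.

It remains to choose $m$ so that $\omega_*=m$. Every entry of $T$ and $b$ is continuous in $m$. By the uniform decay in Lemma~\ref{lem:border}(i), $b$ is continuous in norm and $T$ is strongly continuous. The uniformly bounded resolvent $(\ri mI-T)^{-1}$ is then strongly continuous as well. Hence $g(\ri m)$, $g'(\ri m)$ and therefore $f'(m)$ are continuous in $m$, where $g$ and $f$ belong to the system with parameter $m$. By Lemma~\ref{lem:reg}, $f'(m)>0$ at $m=-h$ and $f'(m)<0$ at $m=h$. So $f'(m)=0$ for some $m$, and for that system $\omega_*=m$.
\end{proof}

\begin{remark}
With $K=\infty$, the frequencies can converge linearly ($\xi_k=2^{-k}$), more slowly than any given rate, to a wrong limit, or not at all. The ratio $r/r_k$ exceeds $1/a$, and $a$ may be arbitrarily small. Since $r_2=r_1$, the test in \cite{AMM} that compares consecutive optimal values would accept the wrong radius. Using $\omega_1,\dots,\omega_j$ together as initial points produces the same later iterates.
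\end{remark}

\subsection{Weak Dissipation}

The construction may read each shift just before it is needed. This lets us show that the delay in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:delay}
There are $c,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, $|\omega_1|\le8$ and $K:=\lfloor c\log(1/\rho)\rfloor$. Then some system in $\cS(\rho)$ of order $2qK+2$ has $r>1$, while $\SF_q$ started at $\omega_1$ gives $r_k\le3a\le0.3$ for all $k\le K$.
\end{theorem}

\begin{proof}
Fix a small $\eps$. We use \eqref{two} with the pair $(T-\rho I,b)$, where $(T,b)$ is built with $s_k:=\rho+\ri\omega_k$. For small $\rho_0$ this system lies in $\cS(\rho)$ and has $r>1$. Its Krylov spaces at the points $\ri\omega_k$ are those of the unshifted system at the points $s_k$. By Lemma~\ref{lem:border}(iv), its $k$th reduced system is given by $(T_{kq}-\rho I,b_{kq})$, however the construction is continued. So $\omega_{k+1}$ is determined before we need it.

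Suppose that $|\omega_1|,\dots,|\omega_k|\le8$. One of the intervals $[-1,-\frac12]$ and $[\frac12,1]$ has distance at least $\frac12$ from $\omega_k$. By Chebyshev's theorem, a monic polynomial of degree $d$ has modulus at least $8^{-d}$ somewhere on an interval of length $\frac12$. We can therefore choose $\lambda_k$ in that interval with
\[
\prod_{j<kq}|\ri\lambda_k-\sigma_j|\ge8^{-kq}.
\]
Then $\gamma_k\ge\frac12$, and all $\theta_d$ so far have modulus at least $\eps/2$. The determinant in Lemma~\ref{lem:border}(iii) has modulus at most $8^{kq}$ by \eqref{bounds}. Hence $|x_k^Hb_{kq}|\ge(\eps/128)^{kq}$.

The span of $x_k$ reduces $T_{kq}$, and the complementary part is dissipative. Thus the scalar function $g_k$ of the reduced pair satisfies
\[
\Re g_k(\ri\lambda_k)\ge\frac{|x_k^Hb_{kq}|^2}{\rho\|x_k\|^2}\ge\frac{(\eps/128)^{2qK}}{2\rho}\ge\frac1a ,
\]
provided that $c$ and $\rho_0$ are small. By \eqref{etaPsi} and Lemma~\ref{lem:two}(i), $r_k\le3a$. Finally, $\ri\omega_{k+1}$ is an eigenvalue of a perturbed reduced matrix of norm at most $6+\rho+2r_k\le8$. So the induction continues.
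\end{proof}

\begin{remark}
The proof uses only that each frequency lies in $[-8,8]$ and is determined by the earlier reduced systems. It applies equally to any fixed grid in this interval, such as the equally spaced points proposed in the conclusions of \cite{AMM}.
\end{remark}

\section{A Lower Bound for Methods Based on Shifted Solves}\label{sec:oracle}

We now ask whether a different method could extract a higher order from the same solves.

\begin{definition}
Fix an integer $N\ge q$. A \emph{$q$-solve method} is a deterministic procedure that knows $B$ and $C$ and works in stages. In stage $k$ it chooses a shift $s_k\in\C$ and makes at most $N$ successive calls. Each call passes a block $X$ with at most $N$ columns and asks for one of
\[
(s_kI-A)^{-1}X,\qquad(s_kI-A)^{-H}X,\qquad AX,\qquad A^HX .
\]
At most $q$ of these calls are solves. The method then outputs estimates $\widehat\omega_k$ and $\widehat r_k$. Every choice may depend arbitrarily on all earlier answers. We require only that, on systems in $\cS(1/2)$, the shifts avoid $\Lambda(A)$.
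\end{definition}

A product with $J$ or $R$ costs two calls. For systems with two ports and $N=2q$, the framework $\SF_q$ is such a method, with $\widehat\omega_k=\omega_{k+1}$ and $\widehat r_k=r_k$. By adding calls with $X=0$, we may assume that each stage has exactly $q$ solves. In this section constants may also depend on $N$.

We use systems \eqref{two} with $\|b\|=1$ and $\|T+I\|\le4\eps$. For a small fixed $\eps$ they satisfy $\|A+I\|\le1/2$ and belong to $\cS(1/2)$. Put $z:=1/(s+1)$. The next lemma identifies changes of $g$ that the method cannot see.

\begin{lemma}\label{lem:ladder}
Starting from $T=-I$, an adversary can answer a $q$-solve method while modifying $T$ within the set $\|T+I\|\le4\eps$, so that the following hold. No modification changes an earlier answer, and $g$ does not change during a stage. After stage $k\ge0$, knowing $s_{k+1}$ and the outputs so far, the adversary may choose $|t_0|,|t_1|\le1$ and replace $g$ by $g+(t_0+t_1z)\psi_k$, where
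\begin{equation}\label{psi}
\psi_k(s)=\tfrac12\,\eps^{\,l_k}z^{n_k}\prod_{j=1}^k\Bigl(\frac{s-s_j}{2+|s_j|}\Bigr)^q,\qquad0\le l_k,n_k\lesssim k+1 .
\end{equation}
The first $k$ stages need only $O(k+1)$ dimensions. On $\ell^2$, the operators $T$ converge strongly to an operator that is consistent with all answers.
\end{lemma}

\begin{proof}
Regard $T+I$ as a weighted acyclic graph whose vertices are orthonormal vectors. A term $t\,yx^H$ is an edge $x\to y$ of weight $t$. Since $(sI-T)^{-1}=\sum_{j\ge0}z^{j+1}(T+I)^j$, the entries of the resolvent are sums over paths.

Start with two vertices $u_0,v_0$ and no edges, and let $b:=(u_0+v_0)/\sqrt2$. We grow one chain leading from $u_0$ to a current end $u$, and another leading from a current end $v$ to $v_0$. All other paths will cross from the first chain to the second. Hence
\[
g=z+\tfrac12v_0^H(sI-T)^{-1}u_0 .
\]

A state of \eqref{two} has two components in the space on which $T$ acts. Let $\mathcal X$ be spanned by the components of the states whose images under $A$ have been disclosed. These are the inputs of products with $A$ and the outputs of solves with $s_jI-A$. Define $\mathcal Y$ in the same way for $A^H$. We maintain
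\[
u\perp\mathcal X,\qquad v\perp\mathcal Y .
\]
Every new vertex is chosen orthogonal to all old vertices and to the components of all inputs and outputs so far, including the pending input. Every new edge $x\to y$ below has $x\perp\mathcal X$ and $y\perp\mathcal Y$, so the earlier answers still satisfy their equations. By induction over the calls, the method makes the same calls on the modified system. Its shifts therefore avoid the spectrum of that system, and the earlier answers are the unique solutions.

To \emph{extend the first chain} with parameters $|\alpha|,|\beta|\le1$, take new vertices $w,u_+$, add
\[
\eps\,wu^H+\eps\beta\,u_+w^H+\eps^2\alpha\,u_+u^H
\]
to $T$, and make $u_+$ the new end. This leaves $g$ unchanged and multiplies $u^H(sI-T)^{-1}u_0$ by $\eps^2z(\alpha+\beta z)$.

Before answering a product with $A$, extend with $(\alpha,\beta)=(1,0)$. The new end is orthogonal to the input, so the invariant holds. Before answering a solve with $s_kI-A$, extend with
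\[
(\alpha,\beta)=\frac{(1,\,-1-s_k)}{2+|s_k|},\qquad\text{so that}\quad\alpha+\beta z=z\,\frac{s-s_k}{2+|s_k|}.
\]
Let $x_u,x_w,x_{u_+}\in\C^2$ be the coordinates of a solution at these vertices. As $w$ and $u_+$ are orthogonal to $b$ and to the right-hand side,
\[
(s_k+1)x_w=\eps x_u,\qquad(s_k+1)x_{u_+}=\eps^2\alpha x_u+\eps\beta x_w=0 .
\]
We have $s_k\ne-1$, because $u_+\otimes\C^2$ consists of eigenvectors of $A$ for $-1$. Hence $x_{u_+}=0$, and the invariant holds again. Calls involving $A^H$ are treated symmetrically, with $T^H,\bar s_k,v$ in place of $T,s_k,u$. They multiply $v_0^H(sI-T)^{-1}v$ by the same factors.

After stage $k$, take a new vertex $w$ and add
\[
\eps^2t_0\,vu^H+\eps\,wu^H+\eps t_1\,vw^H
\]
to $T$. This adds $(t_0+t_1z)\psi_k$ to $g$, where
\[
\psi_k=\tfrac12\eps^2\,\bigl(v_0^H(sI-T)^{-1}v\bigr)\bigl(u^H(sI-T)^{-1}u_0\bigr).
\]
Then extend both chains once with $(\alpha,\beta)=(1,0)$. Each stage thus involves at most $N+2$ extensions, of which $q$ belong to solves. This gives \eqref{psi}.

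Every vertex has at most four incoming and four outgoing edges, with weights of modulus at most $\eps$. Hence $\|T+I\|\le4\eps$. Each stage involves $O(N^2)$ vectors. Finally, each row and column of $T$ is eventually constant, so $T$ and $T^H$ converge strongly, and all disclosed equations pass to the limit.
\end{proof}

The adversary uses this freedom to move the optimal frequency. Write $f(\omega)=\Phi(g(\ri\omega))$ with $\Phi(g):=1/\Psi(1/g)$. By Lemma~\ref{lem:two}, $\Phi$ is real analytic near $1$ with nonzero gradient. We take $h$ and $\eps$ so small that Lemma~\ref{lem:reg} applies to all our systems, and that $g(\ri U)$ always lies in a fixed disc on which $\|\nabla\Phi-\nabla\Phi(1)\|\le\frac12\|\nabla\Phi(1)\|$.

\begin{lemma}\label{lem:steer}
There is $c_1>0$ with the following property. Let $m$ be the optimal frequency after stage $k$, and let $m'\in U$ satisfy
\[
|m'-m|\le c_1\bigl(|\psi_k(\ri m')|+|\psi_k'(\ri m')|\bigr).
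\]
Then some choice of $t_0,t_1$ in Lemma~\ref{lem:ladder} makes $m'$ the optimal frequency.
\end{lemma}

\begin{proof}
We have $|f'(m')|\lesssim|m'-m|$. Adding $\chi=(t_0+t_1z)\psi_k$ to $g$ changes $f'(m')$ by
\[
D\Phi(g)[\ri\chi']+O(|\chi|),
\]
where all functions are evaluated at $\ri m'$. Let $M$ be a large constant. If $|\psi_k'|\ge M|\psi_k|$, take $t_1=0$. Two opposite unimodular values of $t_0$ then produce changes of both signs, of size $\gtrsim|\psi_k'|$. Otherwise take $t_0+t_1z=t\,(z-z(\ri m'))$ with $|t|\le1$. At $\ri m'$ this gives $\chi=0$ and $|\chi'|\ge|t||\psi_k|/2$, so we obtain changes of both signs, of size $\gtrsim|\psi_k|$.

For small $c_1$, the intermediate value theorem yields parameters with $f'(m')=0$ in either case. By Lemma~\ref{lem:reg}, $m'$ is then the global maximizer.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $q\ge2$. There is a constant $c$ such that every $q$-solve method has the following properties.
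\begin{enumerate}
\item[(i)] On some system in $\cS(1/2)$ with $n=\infty$,
\[
|\widehat\omega_k-\omega_*|\ge\exp(-cp^k)\qquad\text{for all }k\ge1 .
\]
\item[(ii)] For every $k\ge1$ and every even $n\ge ck$, the class $\cS(1/2)$ contains a system of order $n$ with $|\widehat\omega_k-\omega_*|\ge\exp(-cp^k)$, and one with $|\widehat r_k-r|\ge\exp(-cp^k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} Let $\kappa$ be a large constant and put $d_k:=\exp(-\kappa(p^k-1))$ for $k\ge0$. Since $qp^j=p^{j+1}-p^{j-1}$, we have $q\sum_{j=1}^kp^j=p^{k+1}+p^k-p-1$. Also $p(q-1)\ge q$. For $k\ge1$, these facts give
\begin{equation}\label{scales}
d_1^q\cdots d_{k-1}^q\,d_k^{\,q-1}\ge e^{\kappa(k+1)}d_{k+1},\qquad d_{k-1}^{\,q}\ge d_k^{\,q-1}.
\end{equation}

The initial optimal frequency is $m_0=0$. Before stage $k\ge1$, the adversary chooses $m_k$ among the three points $m_{k-1}$ and $m_{k-1}\pm6d_k$ so that
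\[
|\ri m_k-s_k|\ge3d_k\qquad\text{and, if }k\ge2,\qquad|m_k-\widehat\omega_{k-1}|\ge3d_k .
\]
Each condition excludes at most one of the three points. Put $I_0:=U$ and $I_k:=[m_k-d_k,m_k+d_k]$. For large $\kappa$ these intervals are nested. We claim that, for all $k\ge0$,
\begin{equation}\label{claim}
|\psi_k(\ri\omega)|+|\psi_k'(\ri\omega)|\ge6d_{k+1}/c_1\qquad(\omega\in I_k).
\end{equation}
Given this, Lemma~\ref{lem:steer} allows the adversary to move the optimal frequency from $m_k$ to $m_{k+1}$ after each stage $k$.

For $k=0$ the claim holds when $\kappa$ is large. Let $k\ge1$ and $s=\ri\omega$ with $\omega\in I_k$. By nesting, $D_j:=\min\{1,|s-s_j|\}\ge d_j$ for $j\le k$. Since $|s|\le1$, we have $|z|\ge2^{-1/2}$ and $|s-s_j|/(2+|s_j|)\ge D_j/4$. So \eqref{psi} gives a constant $c_2\ge1$, independent of $\kappa$, with
\begin{equation}\label{psilow}
|\psi_k|\ge e^{-c_2(k+1)}D_1^q\cdots D_k^q,\qquad
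\Bigl|\frac{\psi_k'}{\psi_k}-\frac{q}{s-s_k}\Bigr|\le\frac{c_2(k+1)}{d_{k-1}} .
\end{equation}
If $D_k\le d_{k-1}/(c_2(k+1))$, then $|\psi_k'|\ge(q-1)|\psi_k|/D_k$. Otherwise \eqref{scales} gives $D_k^q\ge d_k^{q-1}/(c_2(k+1))^q$. In both cases there is a constant $c_3$, independent of $\kappa$, such that
\[
|\psi_k|+|\psi_k'|\ge e^{-c_3(k+1)}d_1^q\cdots d_{k-1}^q\,d_k^{\,q-1}\ge e^{(\kappa-c_3)(k+1)}d_{k+1}.
\]
This proves \eqref{claim} for large $\kappa$.

Now pass to the limit system. Strong convergence of the uniformly bounded resolvents makes $f'$ converge pointwise on $U$. By uniform strong concavity, its optimal frequency is $\omega_*=\lim m_k$, which lies in every $I_k$. Hence $|\widehat\omega_k-\omega_*|\ge2d_{k+1}$ for all $k\ge1$.

\textbf{(ii)} For the frequency, stop the construction once the optimum has been moved to $m_{k+1}$. For the radius, stop after stage $k$. By \eqref{psilow}, $|\psi_k(\ri m_k)|\ge\exp(-c_4p^k)$ for a constant $c_4$. Taking $t_1=0$ and a unimodular $t_0$ of suitable phase increases $f(m_k)$, and hence $\max f=1/r$, by an amount $\gtrsim|\psi_k(\ri m_k)|$. The systems before and after this change give the same answers in the first $k$ stages. On one of them, $\widehat r_k$ misses the radius by at least half the difference of the two radii. Both constructions fit into $O(k)$ dimensions.
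\end{proof}

Together, the bounds determine the worst-case number of iterations.

\begin{corollary}
Let $\cS(\rho)$ be the class fixed after Lemma~\ref{lem:two}, and let $0<\rho,\tau\le1/3$. Let $k(\rho,\tau)$ be the least index from which on $\SF_q$ satisfies $|r_k-r|\le\tau$ for all systems in $\cS(\rho)$ and all starting points. There are constants $c,c'>0$ such that
\[
\max\Bigl\{c\log\frac1\rho,\ \log_p\log\frac1\tau\Bigr\}-c'\ \le\ k(\rho,\tau)\ \le\ c'\log\frac1\rho+\log_p\log\frac1\tau .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:delay} and from Theorem~\ref{thm:oracle}(ii), since $\cS(1/2)\subseteq\cS(\rho)$.
\end{proof}

\section{Concluding Remarks}

For strictly dissipative systems with a regular transfer function, the superlinear rate of \cite{AMM} can be sharpened to the order $1+\sqrt2$, provided that repeated frequencies have their multiplicity raised. No $2$-solve method improves on this order in the worst case. As the dissipation bound $\rho$ decreases, the worst-case delay grows like $\log(1/\rho)$. At $\rho=0$ the frameworks can follow any sequence of distinct errors in $[-1,1]$, even though every reduced system is DH, is asymptotically stable and satisfies the Hermite conditions.

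These are statements about exact arithmetic. The spurious modes of Section~\ref{sec:any} are coupled to the ports exponentially weakly in $k$, so the examples do not conflict with the good behavior that \cite{AMM} reports in experiments.

Our examples are complex. For real data a nonzero optimal frequency comes in a pair $\pm\omega_*$, which our notion of regularity excludes. We have not treated that situation, the framework of \cite{AMM} for perturbations of $Q$, or randomized methods.

\end{document}
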